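# Changing the complementarity function at every iteration: a sharp convergence criterion for Jacobian smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods based on the Kanzow–Kleinmichel functions $\varphi_\lambda$ are analyzed with $\lambda$ fixed, but are run with $\lambda$ varying. We determine when the global convergence of the Jacobian smoothing algorithm survives this change. A prescribed sequence $\{\lambda_k\}$ in a compact subinterval of $(0,4)$ gives convergence on every smooth strongly monotone problem, from every starting point, if and only if $\sum|\lambda_{k+1}-\lambda_k|<\infty$. For independent draws of $\lambda$ from any law other than a point mass, we construct a smooth monotone problem that every fixed $\lambda$ solves, but on which the iterates diverge from suitable starting points with probability arbitrarily close to one.

**Keywords:** Nonlinear complementarity problems, complementarity function, Jacobian smoothing method, variable merit function, global convergence.

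**MSC2010:** 49M15, 90C30, 90C33.

## 1. Introduction

Given a continuously differentiable $F\colon\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. For $\lambda\in(0,4)$ and $\mu\ge0$, let
$$\varphi_{\lambda\mu}(a,b)=G-a-b,\qquad G=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}.$$
Let $\Phi_{\lambda\mu}(x)$ have components $\varphi_{\lambda\mu}(x_i,F_i(x))$, and let $\Psi_{\lambda\mu}=\frac12\|\Phi_{\lambda\mu}\|^2$. The index $\mu$ is omitted when it is zero. For each $\lambda$, the NCP is equivalent to $\Phi_\lambda(x)=0$.

Kanzow and Kleinmichel [7] introduced the family $\varphi_\lambda$ and a semismooth Newton method for it. Sánchez, Pérez and Martínez [9] extended to this family the Jacobian smoothing method of Chen, Qi and Sun [3] and Kanzow and Pieper [8]. The convergence theorems of [7] and [9] concern a fixed $\lambda$. The experiments in [9], however, either update $\lambda$ dynamically, as proposed in [7], or draw it at random. Each line search then reduces a different merit function.

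In this paper, we ask which ways of changing $\lambda$ preserve global convergence. We obtain three answers.

- For prescribed sequences in a compact subinterval of $(0,4)$, the exact condition is finite total variation. Every sequence of infinite variation, however slowly it moves, fails on some strongly monotone problem in $\mathbb R^2$ (Corollary 5.4).
- Independent draws from any nondegenerate law can fail with probability arbitrarily close to one, using only Newton directions. This happens on a problem with positive definite Jacobians and bounded level sets (Theorem 6.2).
- A threshold rule of the kind proposed in [7] can cycle on a strongly monotone problem in one variable, when the smoothing parameter is zero or small (Section 7).

All three results also cover the unsmoothed method.

The closest earlier results that we know are the cycling examples of Chamberlain [2], for variable metric methods in constrained optimization, and of Ascher and Osborne [1], for Newton's method with the natural criterion function. These concern particular updating rules, whereas our criterion must defeat every sequence of infinite variation. Its sufficiency half adapts the usual summable-perturbation argument for variable metrics, as in [4]. Prescribing search directions by perturbing the data also appears in [6]. The random construction borrows the ratchet mechanism behind Parrondo's paradox [5].

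Sections 2 and 3 collect estimates and an interpolation lemma. Section 4 states the algorithm, and Section 5 proves the criterion. Section 6 treats random parameters, Section 7 gives the cycle, and Section 8 contains final remarks.

## 2. Smoothing Jacobian strategy with a variable $\lambda$

With $c=\lambda/2-1\in(-1,1)$, we have
$$G^2=(a+cb)^2+(1-c^2)b^2+2(1-c)\mu,\tag{1}$$
and the same identity with $a,b$ interchanged. Where $G>0$, the derivatives
$$\partial_a\varphi_{\lambda\mu}=(a+cb)/G-1,\qquad \partial_b\varphi_{\lambda\mu}=(b+ca)/G-1$$
therefore lie in $[-2,0]$, and they are negative if $\varphi_{\lambda\mu}\ne0$. Moreover,
$$\nabla\Psi_{\lambda\mu}(x)=u+F'(x)^Tv,\qquad (u_i,v_i)=(\varphi_{\lambda\mu}\nabla\varphi_{\lambda\mu})(x_i,F_i(x)),\tag{2}$$
with $u_i=v_i=0$ where $G=0$. This gradient is jointly continuous in $(x,\lambda,\mu)$, including at $\mu=0$. By [9, Proposition 2.2],
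$$\|\Phi_{\lambda\mu}(x)-\Phi_{\lambda\mu'}(x)\|\le\kappa_\lambda|\sqrt\mu-\sqrt{\mu'}|,\qquad \kappa_\lambda=\sqrt{n(4-\lambda)}\le\kappa:=2\sqrt n.\tag{3}$$
The next proposition is the counterpart of (3) for $\lambda$.

**Proposition 2.1.** *Let $\ell(\lambda)=-\log(2-\sqrt\lambda)$. Then $|\varphi_{\lambda'\mu}|\le \exp(|\ell(\lambda')-\ell(\lambda)|)\,|\varphi_{\lambda\mu}|$.*

*Proof.* The case $a=b=\mu=0$ is trivial. Otherwise $\partial_\lambda\varphi_{\lambda\mu}=(ab-\mu)/(2G)$, and
$$\varphi_{\lambda\mu}\,(G+a+b)=(4-\lambda)(\mu-ab).\tag{4}$$
Since $G^2\ge\lambda(a+b)^2/4$,
$$|\partial_\lambda\varphi_{\lambda\mu}|\le\frac{1+2/\sqrt\lambda}{2(4-\lambda)}|\varphi_{\lambda\mu}|=\ell'(\lambda)|\varphi_{\lambda\mu}|.$$
Gronwall's inequality gives the result. ∎

When $\partial_b\varphi_{\lambda\mu}<0$ at $(a,b)=(x_i,F_i(x))$, row $i$ of the mixed Newton equation $\Phi'_{\lambda\mu}(x)d=-\Phi_\lambda(x)$ reads
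$$(F'(x)d)_i+Dd_i=\xi,\qquad D=\frac{\partial_a\varphi_{\lambda\mu}}{\partial_b\varphi_{\lambda\mu}}\ge0,\qquad \xi=-\frac{\varphi_\lambda}{\partial_b\varphi_{\lambda\mu}}.\tag{5}$$
In the two regimes below, $\xi$ hardly depends on $\lambda$. In the first, the merit function does, through the weight $\omega(\lambda)=(2-\lambda/2)^2$.

**Proposition 2.2.** *The following hold uniformly in $\lambda\in(0,4)$, with constants depending only on $\mu$.*

*i) If $|b|\le2$ and $a\to+\infty$, then*
$$D=\frac{\mu}{a^2}+O\Big(\frac\mu{a^3}+\frac{b^2}{a^2}\Big),\qquad \xi=-b\,(1+O(1/a)),\qquad \varphi_{\lambda\mu}^2=\omega(\lambda)b^2+O(1/a).$$

*ii) If $|a|\le1$ and $b\to-\infty$, then $\partial_b\varphi_{\lambda\mu}=-2+O(b^{-2})$, $D=O(1)$, and*
$$\xi=-b+O(|a|+1/|b|),\qquad \varphi_{\lambda\mu}^2=4b^2+2(4-\lambda)\mu+O(|ab|+b^{-2}).$$

*Proof.* i) Here $G=a+O(1)$. Put $N=((1+c)b^2+2\mu)/(G+a+cb)$. By (1),
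$$-\partial_a\varphi_{\lambda\mu}=(1-c)N/G,\qquad -\partial_b\varphi_{\lambda\mu}=(1-c)(N+a-b)/G.$$
Combine these with (4), where $4-\lambda=2(1-c)$. The factor $1-c$ cancels in $D$ and $\xi$, which gives the uniformity.

ii) By (1), $G=|b+ca|+O(1/|b|)$. Also $\varphi_{\lambda\mu}(0,b)=\sqrt{b^2+(4-\lambda)\mu}+|b|$, and $\varphi_{\lambda\mu}$ is $2$-Lipschitz in $a$. The estimates follow by substitution. ∎

## 3. Preliminaries

**Definition 3.1.** The class $\mathcal M$ consists of the $C^1$ maps $F$ such that $F'(x)$ has positive definite symmetric part for every $x$, and $\Psi_2(x)\to\infty$ as $\|x\|\to\infty$.

Strongly monotone $C^1$ maps belong to $\mathcal M$, because the level sets of $\Psi_\lambda$ are bounded for every uniform $P$-function [7].

**Proposition 3.2.** *If $F\in\mathcal M$, the NCP has a unique solution $x^*$, and it is the only stationary point of each $\Psi_\lambda$.*

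*Proof.* If $\Phi_\lambda(x)\ne0$, then $v\ne0$ and $u^Tv\ge0$ in (2), so $v^T\nabla\Psi_\lambda(x)>0$. By Proposition 2.1, $\Psi_\lambda$ is coercive, so it has a minimizer, which must be a solution. Strict monotonicity gives uniqueness. ∎

A *saturation at level $K$* is a bounded $C^\infty$ function $\chi$ with $\chi(t)=t$ for $|t|\le K$, with $0\le\chi'\le1$, and with $\chi'$ compactly supported.

The next lemma shows that strong monotonicity permits arbitrarily fast transversal oscillation along a ray. Put $e=(1,2)^T$ and $e^\perp=(2,-1)^T$.

**Lemma 3.3.** *Let $T\subset[2,\infty)$ have no finite accumulation point. For $\tau\in T$, let $g(\tau)$ be uniformly bounded numbers, and let $J_\tau$ be $2\times2$ matrices with symmetric part at least $I$. There is a strongly monotone $C^\infty$ map $F\colon\mathbb R^2\to\mathbb R^2$ with*
$$F(\tau e)=\tau(e+g(\tau)e^\perp),\qquad F'(\tau e)=J_\tau\qquad(\tau\in T).$$

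*Proof.* Extend $g$ to a bounded smooth function on $\mathbb R$, and let $\chi$ be a saturation at level $\sup|g|$. Let $B>0$ be smooth, with $|B'|\le1$ and $B(\tau)=\tau$ for $\tau\ge1$. For a smooth $L>0$ to be chosen, define
$$F_0(\tau e+ye^\perp)=\tau e+Pe^\perp,\qquad P=(1+\|\chi\|_\infty^2)y+B(\tau)\,\chi\big(L(\tau)y+g(\tau)\big).$$
Where $\chi'\ne0$, we have $|Ly|\le C$ for a constant $C$ independent of $L$. Take $L=q^{-2}$, where $q>0$ is smooth and
$$\sqrt B\,(2C|q'|+q|g'|)\le1.$$
Such a $q$ is obtained from a locally finite partition of unity with small enough positive coefficients. Then $B(L'y+g')^2\le L$ wherever $\chi'\ne0$, and hence
$$P_\tau^2\le2\|\chi\|_\infty^2+2BL\chi'\le2P_y-1.$$
Since $e,e^\perp$ are orthogonal and of equal length, the symmetric part of $F_0'$ is at least $\frac12I$.

The map $F_0$ has the required values. To correct its Jacobian at $\bar x=\tau e$, add $\zeta(x)(J_\tau-F_0'(\bar x))(x-\bar x)$. Here $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $\bar x$ and supported in a small ball. The balls are taken disjoint.

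Choosing $\zeta$ as a slowly varying function of $\log\|x-\bar x\|$ makes $\|x-\bar x\|\|\nabla\zeta\|$ as small as desired. On a small enough ball, the new Jacobian is then within $\frac14$ of $(1-\zeta)F_0'(\bar x)+\zeta J_\tau$. Its symmetric part is thus at least $\frac14I$ everywhere. ∎

## 4. The algorithm

Fix $\theta,\alpha,\eta,\rho\in(0,1)$, $\sigma\in(0,\frac{1-\alpha}2)$ and $p>2$. Our theorems hold for every such choice. Write $R_k=\|\Phi_{\lambda_k}(x^k)\|$.

**Algorithm 1.**

**S0.** Given $x^0$ and $\lambda_0$, set $\beta_0=R_0$ and choose $0\le\mu_0\le(\alpha\beta_0/2\kappa_{\lambda_0})^2$.

**S1.** Stop if $\nabla\Psi_{\lambda_k}(x^k)=0$.

**S2.** Solve $\Phi'_{\lambda_k\mu_k}(x^k)d^k=-\Phi_{\lambda_k}(x^k)$. If there is no solution, or if $R_k^2<\rho\|d^k\|^p$, take $d^k=-\nabla\Psi_{\lambda_k}(x^k)$ instead.

**S3.** Set $x^{k+1}=x^k+td^k$ for the first $t\in\{1,\theta,\theta^2,\dots\}$ that satisfies
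$$\|\Phi_{\lambda_k\mu_k}(x^k+td^k)\|^2\le\|\Phi_{\lambda_k\mu_k}(x^k)\|^2-2\sigma tR_k^2\tag{6}$$
for a Newton direction, or
$$\|\Phi_{\lambda_k}(x^k+td^k)\|^2\le R_k^2-2\sigma t\|d^k\|^2\tag{7}$$
for a gradient direction.

**S4.** Choose $\lambda_{k+1}$. If
$$R_{k+1}\le\max\{\eta\beta_k,\ \alpha^{-1}\|(\Phi_{\lambda_{k+1}}-\Phi_{\lambda_{k+1}\mu_k})(x^{k+1})\|\},\tag{8}$$
set $\beta_{k+1}=R_{k+1}$, and otherwise $\beta_{k+1}=\beta_k$. If (8) holds or a gradient direction was used, choose
$$0\le\mu_{k+1}\le\min\{\mu_k/4,\ (\alpha R_{k+1}/2\kappa_{\lambda_{k+1}})^2\}.$$
Otherwise keep $\mu_{k+1}=\mu_k$. Increase $k$ and return to S1.

For constant $\lambda$, this includes the algorithm of [9]. There $\mu_0$ equals its upper bound, and $\mu_{k+1}$ obeys further upper bounds, which may also be imposed here. When $\mu_k=0$, the matrix in S2 is any element of the C-subdifferential of $\Phi_{\lambda_k}$. Thus $\mu_0=0$ gives the semismooth method of [7].

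Let $\delta_k$ be the decrease, from $x^k$ to $x^{k+1}$, of the norm used in the line search: $\|\Phi_{\lambda_k\mu_k}\|$ in (6), or $\|\Phi_{\lambda_k}\|$ in (7).

**Proposition 4.1.** *Algorithm 1 is well defined. Given $\mu_0$, compact sets $X\subset\mathbb R^n$ and $\Lambda\subset(0,4)$, and $\varepsilon>0$, there is $\delta>0$ such that $\delta_k\ge\delta$ whenever $x^k\in X$, $\lambda_k\in\Lambda$ and $\|\nabla\Psi_{\lambda_k}(x^k)\|\ge\varepsilon$.*

*Proof.* By (3), S0 and S4, we always have $\|(\Phi_{\lambda_k}-\Phi_{\lambda_k\mu_k})(x^k)\|\le\alpha R_k$. A Newton direction therefore satisfies
$$\nabla\Psi_{\lambda_k\mu_k}(x^k)^Td^k=-\Phi_{\lambda_k\mu_k}(x^k)^T\Phi_{\lambda_k}(x^k)\le-(1-\alpha)R_k^2.$$
Since $\sigma<1-\alpha$, both line searches terminate.

Under the stated conditions, $R_k$ is bounded above and away from zero, and $d^k$ is bounded by S2. Uniform continuity of (2) on compact sets bounds the accepted $t$ away from zero. Then (6) or (7) bounds $\delta_k$ away from zero. ∎

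## 5. Global convergence

We regard a run that stops as constant from then on in statements about convergence to $x^*$. Let $\vartheta_k\ge0$ be any numbers with
$$\|\Phi_{\lambda_{k+1}\mu_k}(x^{k+1})\|\le \exp(\vartheta_k)\|\Phi_{\lambda_k\mu_k}(x^{k+1})\|.\tag{9}$$
By Proposition 2.1, we may take $\vartheta_k=|\ell(\lambda_{k+1})-\ell(\lambda_k)|$.

**Lemma 5.1.** *Let $E_k=\|\Phi_{\lambda_k\mu_k}(x^k)\|+5\kappa\sqrt{\mu_k}$. For $i\le j$, both $R_j$ and $\sum_{k=i}^{j-1}\delta_k$ are at most $E_i\exp\big(\sum_{k=i}^{j-1}\vartheta_k\big)$.*

*Proof.* We claim that
$$\|\Phi_{\lambda_k\mu_k}(x^{k+1})\|\le\|\Phi_{\lambda_k\mu_k}(x^k)\|-\delta_k+4\kappa(\sqrt{\mu_k}-\sqrt{\mu_{k+1}}).$$
This is immediate for a Newton step. For a gradient step, apply (3) twice and use $\mu_{k+1}\le\mu_k/4$.

Now (9) and (3) give $E_{k+1}\le\exp(\vartheta_k)(E_k-\delta_k)$. Iterate this inequality and use $0\le R_j\le E_j$. ∎

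**Theorem 5.2.** *Suppose that $\{\lambda_k\}$ lies in a compact subset of $(0,4)$ and $\sum|\lambda_{k+1}-\lambda_k|<\infty$. Let $\lambda_*=\lim\lambda_k$. For any $C^1$ map $F$, every accumulation point of an infinite run is stationary for $\Psi_{\lambda_*}$. If $F\in\mathcal M$, every run converges to $x^*$.*

*Proof.* We have $\sum\vartheta_k<\infty$, so $\{R_k\}$ is bounded and $\delta_k\to0$ by Lemma 5.1. A nonstationary accumulation point would contradict Proposition 4.1. If $F\in\mathcal M$, Proposition 2.1 bounds $\Psi_2(x^k)$, and hence $x^k$. Proposition 3.2 completes the proof. ∎

The next theorem is the converse.

**Theorem 5.3.** *Let $\{\lambda_k\}\subset(0,4)$ satisfy $\sum|\lambda_{k+1}-\lambda_k|=\infty$. There are a strongly monotone $C^\infty$ map $F\colon\mathbb R^2\to\mathbb R^2$ and a point $x^0$ such that $\|x^k\|\to\infty$ and $R_k\to\infty$, for every admissible choice of $\{\mu_k\}$.*

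*Proof.* The iterates will lie on the ray through $e$. If $F(\tau e)=\tau(e+ge^\perp)$, homogeneity gives $\|\Phi_\lambda(\tau e)\|=\tau Q(\lambda,g)$, where
$$Q(\lambda,g)^2=\varphi_\lambda(1,1+2g)^2+\varphi_\lambda(2,2-g)^2.$$
Likewise, the vectors in (2) have the form $\tau u(\lambda,g)$ and $\tau v(\lambda,g)$.

*Step 1: two branches.* Fix $a>0$. As $b\to+\infty$, both $\varphi_\lambda$ and $\partial_\lambda\varphi_\lambda=ab/(2G)$ stay bounded. As $b\to-\infty$, we have $\varphi_\lambda\to\infty$, $\partial_b\varphi_\lambda\to-2$ and $\partial_\lambda\varphi_\lambda\to-a/2$. All this is uniform in $\lambda$.

Hence $Q\to\infty$ and $e^Tv\to-\infty$ as $|g|\to\infty$. Moreover, $\partial_\lambda Q\to-1$ as $g\to+\infty$, and $\partial_\lambda Q\to-\frac12$ as $g\to-\infty$. Put $H=Q+\frac34\lambda$ and choose $\Gamma_0$ such that, for all $\lambda$,
$$\partial_\lambda H\le-\tfrac18\ \ (g\ge\Gamma_0),\qquad \partial_\lambda H\ge\tfrac18\ \ (g\le-\Gamma_0),\qquad e^Tv\le-1\ \ (|g|\ge\Gamma_0).$$
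Choose $Z\ge4$ larger than all values $H(\lambda,\pm\Gamma_0)$. Then choose $\Gamma_1>\Gamma_0$ with $Q(\lambda,\pm\Gamma_1)>Z+1$ for all $\lambda$.

By continuity, there are $g_k$ of any prescribed signs with $\Gamma_0<|g_k|<\Gamma_1$ and $H(\lambda_k,g_k)=Z+2^{-k}$. Take $g_{k+1}<0$ if $\lambda_{k+1}\ge\lambda_k$, and $g_{k+1}>0$ otherwise. Then $Q_k:=Q(\lambda_k,g_k)\in[1,Z+1]$, and
$$Q(\lambda_k,g_{k+1})\le Q_k-\varepsilon_k,\qquad \varepsilon_k:=\tfrac18|\lambda_{k+1}-\lambda_k|+2^{-k-1}\le1.\tag{10}$$

*Step 2: the points.* Let $u_k=u(\lambda_k,g_k)$ and $v_k=v(\lambda_k,g_k)$. These are bounded, and $\|v_k\|\ge1/\sqrt5$. Fix $s\ge1$ with $s\ge\|v_k\|^2+u_k^Tv_k$ for all $k$, and put $c_0=(3(Z+1)^2+10s/\theta)^{-1}$.

Starting from a large $\tau_0\ge2$, define recursively
$$\tau_{k+1}=(1+r_k)\tau_k,\qquad r_k\in[c_0\varepsilon_k/2,\ c_0\varepsilon_k].$$
Write $r_k=\theta^{m_k}s_k$ with an integer $m_k\ge0$ and $s_k\in[s,s/\theta)$. Let
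$$W_k=\{\tau_k(1+\theta^ms_k):0\le m<m_k\}\subset(\tau_{k+1},\infty).$$
We choose $r_k$ so that $\tau_{k+1}$ avoids the finite set $W_0\cup\dots\cup W_{k-1}$. Then no $\tau_k$ lies in any $W_j$. Since $\sum\varepsilon_k=\infty$, we have $\tau_k\to\infty$. The set $T=\{\tau_k\}\cup\bigcup_kW_k$ therefore has no finite accumulation point.

*Step 3: the map.* Put $w_k=-s_ke-u_k$ and
$$J_k^T=\big((w_k^Tv_k)I+w_kv_k^T-v_kw_k^T\big)/\|v_k\|^2.$$
Then $J_k^Tv_k=w_k$. The symmetric part of $J_k$ is at least $I$, because $w_k^Tv_k\ge s-u_k^Tv_k\ge\|v_k\|^2$. Also $\|J_k\|$ is bounded independently of $k$ and $\tau_0$.

Apply Lemma 3.3 with data $(g_k,J_k)$ at $\tau_k$, and $(\Gamma_1,I)$ at the points of each $W_k$. Set $x^0=\tau_0e$.

*Step 4: the run.* Suppose that $x^k=\tau_ke$, so that $R_k=\tau_kQ_k\ge\tau_0$. The matrix in S2 has norm at most $2(1+\|J_k\|)\le C$, so any Newton direction satisfies $\|d\|\ge R_k/C$. As $p>2$, it is rejected if $\tau_0$ is large enough. Thus
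$$d^k=-\tau_k(u_k+J_k^Tv_k)=\tau_ks_ke.$$

For $m<m_k$, the trial point is $\tau e$ with $\tau\in W_k$. Its residual exceeds $\tau_k(Z+1)\ge R_k$, so it is rejected. For $m=m_k$, the trial point is $\tau_{k+1}e$. By (10) and the choice of $c_0$,
$$(1+r_k)^2Q(\lambda_k,g_{k+1})^2\le Q_k^2-\varepsilon_k+3r_k(Z+1)^2\le Q_k^2-10\sigma s_kr_k.$$
Multiplied by $\tau_k^2$, this is (7). Hence $x^{k+1}=\tau_{k+1}e$, and the theorem follows by induction. ∎

**Corollary 5.4.** *For a prescribed sequence $\{\lambda_k\}$ in a compact subset of $(0,4)$, the following are equivalent:*

*a) $\sum|\lambda_{k+1}-\lambda_k|<\infty$.*

*b) Every run converges to the solution, for every $F\in\mathcal M$ in every dimension.*

*c) Every run is bounded, for every strongly monotone $C^\infty$ map on $\mathbb R^2$.*

For instance, $\lambda_k=2+(-1)^k(k+1)^{-r}$, with $r>0$, preserves global convergence exactly when $r>1$.

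## 6. Random choice of $\lambda$

Let $\lambda_0$ be fixed, and let $\lambda_1,\lambda_2,\dots$ be independent with a common law $\nu$ on $(0,4)$. The choices of $\mu_k$ may not depend on future draws. Theorem 5.3 does not settle this case, since $F$ must now be fixed before the sequence is drawn. We first show what form a failure must take.

**Proposition 6.1.** *Let $F\in\mathcal M$. From any starting point, the run enters any given neighborhood of $x^*$ with positive probability. Almost surely, either $\inf_k\|x^k-x^*\|=0$ or $\|x^k\|\to\infty$.*

*Proof.* Fix $B,\varepsilon>0$, a point $\lambda^\circ\in(0,4)$ in the support of $\nu$, and a compact neighborhood $\Lambda\subset(0,4)$ of $\lambda^\circ$. Given $N$, choose a neighborhood $I\subset\Lambda$ of $\lambda^\circ$ on which $\ell$ oscillates by at most $1/N$.

Suppose that $\|x^i\|\le B$ and $\lambda_i,\dots,\lambda_{i+N}\in I$. By Lemma 5.1, the points $x^i,\dots,x^{i+N}$ lie in a compact set, and $\sum_{k=i}^{i+N-1}\delta_k\le C$. Neither the set nor $C$ depends on $i$ or $N$. By Propositions 3.2 and 4.1, one of these points is within $\varepsilon$ of $x^*$ if $N$ is large.

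For $i\ge1$, this block of draws has probability $\nu(I)^{N+1}>0$, conditionally on the history that determines $x^i$. This proves the first claim. The second follows from the conditional Borel–Cantelli lemma, applied to disjoint blocks starting at returns to $\{\|x\|\le B\}$, for countably many $B$ and $\varepsilon$. ∎

The second alternative does occur.

**Theorem 6.2.** *Suppose that $\nu$ is not a point mass, and let $\mu\ge0$. There is a $C^\infty$ map $F\in\mathcal M$ on $\mathbb R^3$ with the following property. For every $\varepsilon>0$, there is a starting point at which $\mu_0=\mu$ is admissible and from which, with probability at least $1-\varepsilon$, Algorithm 1 uses only Newton directions, $\|x^k\|\to\infty$ and $R_k\to\infty$.*

The iterates will move through a row of cells separated by thin gates. Small values of $\lambda$ let them cross the even gates, and large values the odd ones. The residual decreases along each step, yet it grows over successive pairs of cells. We place the gates at random to show that the line search is unlikely to land inside one.

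**Construction.** Choose $\omega_0\in(0,4)$ and $\gamma,p_0>0$ such that each of the events $\omega(\lambda)\ge\omega_0+\gamma$ and $\omega(\lambda)\le\omega_0-\gamma$ has probability at least $p_0$. We say that $\lambda$ *opens gate $j$* if $(-1)^j(\omega(\lambda)-\omega_0)\ge\gamma$. Put
$$h=\gamma/60,\qquad z(\tau)=\tau^3/(3h),\qquad \tau_j=(3hj)^{1/3},\qquad w_j=\exp(-\tau_j^{5/4}).$$
Let $U_j\in[0,\frac12]$ for $j\ge j_0$, with $j_0$ large. *Gate $j$* is the set $\{\tau:|z(\tau)-j-U_j|\le w_j\}$. *Cell $j$* is the open interval between gates $j$ and $j+1$.

Let $\iota_j$ be $0$ for even $j$ and $1$ for odd $j$. On cell $j$, define
$$g_2(\tau)=\iota_j(\tau-\tau_j-1),\qquad g_3(\tau)=\frac{h(z(\tau)-j)+\iota_j\omega_0/8}{\tau}.$$
Thus, on cell $j$,
$$g_2=-\iota_j+O(\tau^{-2}),\quad g_2'=\iota_j,\quad g_3=O(\tau^{-1}),\quad g_3'=\tau+O(\tau^{-2}).$$
Set both functions to zero to the left of gate $j_0$. On gate $j$, join the two adjacent formulas by a fixed smooth step function of $(z-j-U_j)/w_j$. Uniformly in $U=\{U_j\}$, we have $|g_i|\le2$ and $|g_i'|\le C\exp(\frac32|\tau|^{5/4})$.

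Let $f(\tau)=-\exp(-\tau)-\mu q(\tau)$, where $q$ is smooth, nonincreasing and equal to $\tau^{-2}$ for $\tau\ge1$. Let $L(\tau)=L_0\exp(4(1+\tau^2)^{5/8})$. Writing $x=(\tau,A+y_2,y_3)$, define
$$F(x)=\begin{pmatrix}f(\tau)+y_3\\ y_2+\chi(L(\tau)y_2+g_2(\tau))\\ y_3-\tau+\chi(L(\tau)y_3+g_3(\tau))\end{pmatrix}.\tag{11}$$
The constants are chosen in the following order:

1. $A$ is so large that the errors for $\xi$ and $\varphi_{\lambda\mu}^2$ in Proposition 2.2 i) are at most $h/4$ for $a\ge A-1$.
2. $K\ge1$ depends only on $\mu$, and is specified in the proof of Lemma 6.4.
3. $\chi$ is a saturation at level $K+2$.
4. $L_0$ is given by the next lemma.

**Lemma 6.3.** *If $L_0$ is large, then $F\in\mathcal M$ for every $U$.*

*Proof.* The symmetric part of $F'$ has diagonal $(f',\,1+L\chi_2',\,1+L\chi_3')$, where $\chi_i'=\chi'(Ly_i+g_i)$. Its $(1,i)$ entries are $\frac12\chi_i'(L'y_i+g_i')$, and its $(2,3)$ entry is zero.

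Where $\chi_i'\ne0$, the quantity $Ly_i$ is bounded, so $(L'y_i+g_i')^2\le C\exp(3|\tau|^{5/4})$ with $C$ independent of $L_0$ and $U$. The Schur complement of the lower diagonal block is therefore at least
$$\exp(-\tau)-CL_0^{-1}\exp(-|\tau|^{5/4}).$$
This is positive for all $\tau$ if $L_0$ is large.

Now let $\Psi_2$ be bounded along a sequence. By Proposition 2.1 with $\lambda'\to0$, each $\min\{x_i,F_i\}$ is bounded. Since $F_2=y_2+O(1)$, the variable $y_2$ is bounded. Since $F_3$ is bounded below, $y_3\ge\tau-C$. If $\tau\to\infty$ along a subsequence, then $F_1\to\infty$, a contradiction. So $\tau$ is bounded. Finally, $F_3=y_3+O(1)$ shows that $y_3$ is bounded. ∎

Put $s_i=L(\tau)y_i$. The *tube* is the set where $|s_2|\le h$ and $|s_3|\le K$. There $\chi$ acts as the identity in (11). A point is *regular* if it lies in the tube and its coordinate $\tau$ lies in a cell. The estimates below are for $\tau\to\infty$, uniformly in $\lambda$, $U$ and the regular point.

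Apply Proposition 2.2 i) to the first two components of (11), and ii) to the third. At a regular point of cell $j$,
$$|F_2^2-\iota_j|\le3h+o(1),\qquad 4F_3^2=4(\tau-s_3)^2-8h(z-j)-\iota_j\omega_0+o(1).$$
Since $\omega\le4$ and $0<z-j<\frac32$, it follows that
$$\|\Phi_{\lambda\mu}(x)\|^2=4(\tau-s_3)^2+2(4-\lambda)\mu+\iota_j(\omega(\lambda)-\omega_0)+\mathcal E,\qquad|\mathcal E|\le25h.\tag{12}$$
In particular, both $\|\Phi_{\lambda\mu}\|^2$ and $\|\Phi_\lambda\|^2$ equal $4\tau^2+O(\tau)$.

**Lemma 6.4.** *There is $C_0$ such that the following hold at every regular point $x$ with $\tau$ large, where $d$ is the Newton direction.*

*a) $d=(1,0,0)+o(1)$, and $d$ is accepted in S2.*

*b) Every $t\in(C_0/\tau,1]$ fails (6). For $t\le C_0/\tau$, the point $x+td$ lies in the tube.*

*c) If $x+td$ lies in the same cell as $x$, then (6) holds.*

*d) If $x$ lies in cell $j-1$, $x+td$ lies in cell $j$, $z$ has increased by at most $\frac14$, and $\lambda$ opens gate $j$, then (6) holds.*

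*Proof.* a) The system (5) is uniquely solvable, because $F'$ is positive definite and $D\ge0$. Its last two rows give $d_2,d_3=O(\tau(1+|d_1|)/L)$. By Proposition 2.2 i) and the formula for $f$, its first row is
$$|f|(1+O(1/\tau))\,d_1+d_3=|f|(1+O(1/\tau)).$$
Here $L|f|$ grows faster than any power of $\tau$. Hence $|d_1-1|\le C_\mu/\tau$ for large $\tau$, with $C_\mu$ depending only on $\mu$, and $d_2,d_3=o(1)$. This proves a). We set $K=C_\mu+2$.

b) At any trial point with $t\le1$, the third coordinate is $o(1)$ and $F_3\le-\tau+O(1)$, because $\chi$ is bounded. So $\|\Phi_{\lambda\mu}\|^2\ge4\tau^2-O(\tau)$ there, and (6) forces $t\le C_0/\tau$.

Let $s_i(t)=L(\tau+td_1)(y_i+td_i)$. The last two rows of (5) become
$$|\dot s_2(0)+s_2|\le h/4+o(1),\qquad \dot s_3(0)+s_3=\tau-(\tau-1)d_1+o(1).$$
In particular, $\dot s_i(0)=O(1)$. Since $L'/L=O(\tau^{1/4})$, we get $Ld_i=O(\tau^{1/4})$.

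For $t\le C_0/\tau$, the function $L$ changes by a factor $1+o(1)$, and $L''/L=O(\tau^{1/2})$. Hence $\ddot s_i(t)=O(\tau^{1/2})$ and $\dot s_i(t)=\dot s_i(0)+o(1)$. Consequently,
$$|\dot s_2(t)+s_2(0)|\le h,\qquad|\dot s_3(t)+s_3(0)|\le K.\tag{13}$$
Integrating gives $|s_2(t)|\le(1-t)h+th=h$, and likewise $|s_3(t)|\le K$.

c) Here $t=O(\tau^{-2})$, so the whole segment is regular. Along it, (13) gives $\frac{d}{dt}F_3=\tau+O(1)$. The first two components of $\Phi_{\lambda\mu}$ and their derivatives are bounded. By Proposition 2.2 ii),
$$\tfrac{d}{dt}\|\Phi_{\lambda\mu}(x+td)\|^2=-8\tau^2(1+o(1)).$$
Condition (6) requires only the slope $-8\sigma\tau^2(1+o(1))$.

d) Here $t\le h/(2\tau^2)$, so (6) requires a decrease of at most $3h$. By (13), the term $4(\tau-s_3)^2$ changes by $o(1)$. By (12), the actual decrease is at least $\gamma-50h-o(1)\ge9h$. ∎

Call it an *accident* when the line search examines a trial point with $t\le C_0/\tau$ whose first coordinate lies in a gate.

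Start at a regular point with $\tau$ large. Then $\mu_0=\mu$ is admissible. Until the first accident, Lemma 6.4 shows that the iterates are regular and that $\tau$ increases. Test (8) never holds during this time, since $R_k=2x_1^k+O(1)$, $\beta_0=2x_1^0+O(1)$, and the second term in (8) is bounded. So $\mu_k=\mu$.

**Lemma 6.5.** *Up to and including the first accident, each examined trial step $\theta^m$ has $m=O(\tau^{5/4})$. Moreover, there is $N_0$ such that from any iterate before that accident, with conditional probability at least $p_0$, the next $N_0$ iterations contain an accident or cross a gate.*

*Proof.* Let $x$ lie in cell $j-1$, and put $\Delta=j+U_j-z(\tau)\in(w_j,\frac32]$. The increments $\Delta_m=z(\tau+\theta^md_1)-z(\tau)$ decrease to zero. For large $\tau$, they satisfy $\Delta_0>\frac32$ and $\Delta_{m+1}\ge\theta\Delta_m/2$.

Let $m^*$ be the first index with $\Delta_{m^*}<\Delta$. Then $\Delta_{m^*}\ge\theta\Delta/2\ge\theta w_j/2$, so $m^*=O(\tau^{5/4})$. If trial $m^*$ is examined, it is an accident or it is accepted by Lemma 6.4 c). This proves the first claim.

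It also shows that an iteration with no accident and no crossing multiplies $\Delta$ by at most $1-\theta/2$. After a fixed number $N_0-1\ge1$ of such iterations, $\Delta\le\theta/8$. At that point $\Delta\le\Delta_{m^*-1}\le\frac14$, so trial $m^*-1$ lies in gate $j$ or in cell $j$.

With probability at least $p_0$, the current draw opens gate $j$. By Lemma 6.4 d), there is then an accident, or that trial or a longer one is accepted, and the gate is crossed. ∎

*Proof of Theorem 6.2.* Let the $U_j$ be independent and uniform on $[0,\frac12]$, and independent of the draws. For each large $i$, fix a starting point in the tube with $z=i+\frac34$. It lies in cell $i$ for every $U$. For $j>i$, we bound the probability that the first accident occurs at gate $j$.

Let $T_j$ be the first $k$ with $x_1^k\ge\tau_j-4C_0/\tau_j$, and let $N_j=\lceil\tau_j^{9/8}\rceil$. Before time $T_j$, trial points with $t\le C_0/\tau$ satisfy $z\le j-1$, and longer trials are rejected for every $U$. Thus the run, stopped at $T_j$ or at an earlier accident, does not depend on $U_j$. A first accident at gate $j$ must occur at some iteration $k\ge T_j$.

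*Late accidents: $k\ge T_j+N_j$.* Only $O(\tau_j)$ gates lie between $x^{T_j}$ and gate $j$. Split the $N_j$ iterations after $T_j$ into blocks of length $N_0$. In this case, only $O(\tau_j)$ blocks contain a crossing, and none contains an accident. By Lemma 6.5 and Azuma's inequality, this has probability at most $\exp(-c_1\tau_j^{9/8})$, for some $c_1>0$.

*Early accidents: $T_j\le k<T_j+N_j$.* Condition on all the draws and on all $U_l$ with $l\ne j$. The iterates $x^{T_j},\dots,x^k$ lie in cells to the left of gate $j$, where the formulas for $F$ do not involve $U_j$. The offending trial point is therefore determined, independently of $U_j$, by the list of backtracking exponents used since $T_j$.

By Lemma 6.5, each exponent is at most $M_j=O(\tau_j^{5/4})$. So this point belongs to a set of at most $N_j(M_j+1)^{N_j}$ points that does not depend on $U_j$. Each of these lies in gate $j$ with probability at most $4w_j$.

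The first accident thus occurs at gate $j$ with probability at most
$$\exp(-c_1\tau_j^{9/8})+\exp\big(-\tau_j^{5/4}+O(\tau_j^{9/8}\log\tau_j)\big).$$
This bound is independent of $i$ and summable in $j$.

Let $P_i(U)$ be the probability, over the draws alone, of an accident from the $i$-th starting point. We have shown that $\mathbb E\,P_i(U)\to0$. By Fatou's lemma, there is a $U$ with $\liminf_iP_i(U)=0$. Fix this $U$, which fixes $F$, and choose a large $i$ with $P_i(U)\le\varepsilon$.

On the event of no accident, all directions are Newton directions, and Lemma 6.5 shows that almost surely every gate is crossed. Hence $x_1^k\to\infty$ and $R_k=2x_1^k+O(1)\to\infty$. ∎

The initialization used in [9] can be matched by adding variables.

**Corollary 6.6.** *If $\nu$ is not a point mass and $\varepsilon>0$, there are a dimension $n$, a smooth $F\in\mathcal M$ and a starting point for which the divergence in Theorem 6.2 occurs with probability at least $1-\varepsilon$ and with $\mu_0=(\alpha\beta_0/2\kappa_{\lambda_0})^2$.*

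*Proof.* Take $\mu=1$. As the initial $s_3$ ranges over $[-1,1]$, the value $\beta_0^2=4(\tau-s_3)^2+O(1)$ covers an interval whose length tends to infinity with $\tau$. The starting points above can therefore be chosen so that $n=\alpha^2\beta_0^2/(4(4-\lambda_0))$ is a large integer.

Add the components $F_l=x_l+n$, with $x_l^0=0$, for $4\le l\le n$. The enlarged map is in $\mathcal M$, $\beta_0$ is unchanged, and the formula gives $\mu_0=1$. The new coordinates never move. They contribute equally to both sides of (6), and they add a bounded amount to the second term of (8), since $0\le\varphi_{\lambda1}(0,n)\le2/n$. The run is thus unchanged until the first accident. ∎

## 7. A numerical example

The dynamic strategy of [7] ties $\lambda$ to the current merit value $\Psi$. Consider any rule of this kind that sets
$$\lambda_k=\Psi\ \text{ if }10^{-4}<\Psi\le10^{-2},\qquad \lambda_k=\min\{\Psi,10^{-8}\}\ \text{ if }\Psi\le10^{-4},$$
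where $\Psi=\Psi_{\lambda_{k-1}}(x^k)$. Take $\sigma=10^{-4}$, as in [9], and $\mu_0=0$.

Let $a=0.0071$, $b=0.00708$ and $\bar\lambda=2b^2=1.002528\cdot10^{-4}$. Choose a smooth strongly increasing $F\colon\mathbb R\to\mathbb R$ with
$$F(0)=-b,\qquad F'(0)=b/a-\bar\lambda/4,\qquad F(a)=a,\qquad F'(a)=1.$$
Then $\Psi_\lambda(0)=2b^2$ and $\Psi_\lambda(a)=\frac12(2-\sqrt\lambda)^2a^2$. The Newton direction is $b/(F'(0)+\lambda/4)$ at $0$, and $-2a/(1+F'(a))$ at $a$. Table 1 shows the run from $x^0=0$, $\lambda_0=\bar\lambda$.

| $x^k$ | $\lambda_k$ | $d^k$ | $10^4\,\Psi_{\lambda_k}(x^k)$ | $10^4\,\Psi_{\lambda_k}(x^k+d^k)$ |
|---|---|---|---|---|
| $0$ | $\bar\lambda$ | $a$ | $1.00253$ | $0.99813$ |
| $a$ | $10^{-8}$ | $-a$ | $1.00810$ | $1.00253$ |

Table 1. *A cycle of full Newton steps.*

Both directions pass S2. Both full steps reduce the current merit function by more than $0.4\%$, so (6) holds. The algorithm alternates forever between two points that are not solutions.

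The cycle is the same if the rule reads $\Psi_2(x^k)$ instead. It also persists for small $\mu_0>0$ after a slight adjustment of $F'(0)$ and $F'(a)$, because the inequalities are strict and (8) never holds.

## 8. Final remarks

A simple safeguard restores convergence for any way of proposing $\lambda$ within a compact subinterval of $(0,4)$. Accept the proposal only if (9) holds with $\vartheta_k=(k+1)^{-2}$, and otherwise keep $\lambda_k$. This needs no further evaluation of $F$. Lemma 5.1 and Propositions 3.2 and 4.1 then give $x^k\to x^*$ for every $F\in\mathcal M$.

The maps in Sections 5 and 6 are very stiff, and they do not contradict the good average performance reported in [9]. The strongly monotone example uses gradient steps. The random example uses Newton steps, but is not strongly monotone. We do not know whether independent draws can diverge on a strongly monotone problem, or which sequences are safe for all affine problems in $\mathcal M$.
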